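\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{claim}{Claim}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{corollary}[claim]{Corollary}
\newtheorem{definition}[claim]{Definition}
\newtheorem{assumption}[claim]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\Err{{\rm Err}}
\def\NP{{\rm NP}}
\def\RP{{\rm RP}}
\def\sT{{\sf T}}
\def\sK{{\sf K}}
\def\cH{{\cal H}}
\def\cM{{\cal M}}
\def\id{{\rm I}}
\def\eps{\varepsilon}

\title{Regenerating Data from Sufficient Statistics\\ When Estimation Is Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari showed that reducing $n$ samples in $\{0,1\}^p$ to their
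sufficient statistics can make parameter estimation intractable.
I ask whether anything is lost when estimation stays tractable.
I consider exponential families in which every bit carries a constant
amount of independent noise, and the noiseless bits can be sampled
efficiently given the noisy ones. Ising models with bounded degree and
bounded couplings are examples. In this setting the answer changes at
$n\approx p$.

For $p^{\eta}\le n\le p^{1-\eta}$, with $\eta>0$ fixed, there are such
families with tractable partition function, sampling and maximum
likelihood, for which no polynomial-time algorithm can simulate the
data from the sufficient statistics, under a standard lattice
assumption. For $n\ge p^{1+o(1)}$ and bounded parameters there are
none: a polynomial-time estimator from sufficient statistics yields a
polynomial-time simulation of the whole dataset, and hence of every
efficient procedure that uses it.
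\end{abstract}

\section{Introduction}

A statistic is sufficient if the data can be discarded and later
simulated from it, without knowledge of the parameters. Montanari
\cite{Mon15} showed that this principle can fail once computation is
taken into account. He considered the exponential families
\begin{align}
p_{\theta}(x)=\frac{1}{Z(\theta)}\,h(x)\,e^{\<\theta,x\>}\,,\qquad
x\in\{0,1\}^p\,,\quad\theta\in\reals^p\,,\label{eq:Family}
\end{align}
with a known weight $h>0$. For a dataset $X^{(n)}=(X_1,\dots,X_n)$ of
i.i.d. samples, the average $T=n^{-1}\sum_{\ell}X_\ell$ is sufficient.
For certain Ising weights, $\theta$ is easy to estimate from $X^{(n)}$,
while the moment map $\theta\mapsto\E_\theta T$ cannot be inverted in
polynomial time unless $\RP=\NP$. Bresler, Gamarnik and Shah
\cite{BGS14} independently proved a similar hardness result.

In both papers the obstacle is an intractable partition function.
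We ask how far the phenomenon extends when this obstacle is absent.
\emph{If $\theta$ can be estimated efficiently from $T$, is $T$ an
efficient substitute for the data for every other purpose?}

We study this question for \emph{noisy} families. In these, $p_0$ is
the law of a latent vector whose bits are flipped independently with a
fixed probability, and the latent vector can be sampled efficiently
given the observed one. We prove two complementary results.
\begin{itemize}
\item With $n\le p^{1-\eta}$ samples the answer is no, under standard
complexity assumptions. This happens already for mixtures of at most
$p$ product measures, where $Z(\theta)$ has a closed form.
\item With $n\ge Cp\,e^{10\sqrt{\log p}}$ samples and bounded $\theta$
the answer is yes, for every noisy family that has a polynomial
estimator in the sense of \cite{Mon15}.
\end{itemize}
Thus the phenomenon of \cite{Mon15} extends to families with tractable
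likelihood. For noisy families it extends up to $n=p^{1+o(1)}$ and no
further.

\subsection{The classical reduction}

The textbook way to simulate the data is to sample from the conditional
law of $X^{(n)}$ given $T$, which does not depend on $\theta$
\cite{HS49}. We call this the \emph{classical reduction}. Other
reductions are conceivable, since all that matters is that the output
be close in law to $p_\theta^{\otimes n}$ for every $\theta$. In
particular, the output need not reproduce the value of $T$.

Our positive result implements the classical reduction. We rule out
the classical reduction assuming $\RP\ne\NP$, and we rule out all
reductions assuming that the short integer solution problem is hard.

The location of the threshold has a simple explanation. The noise in
$nT$ has standard deviation of order $\sqrt n$ in each direction, while
one sample moves $nT$ by at most $\sqrt p$. If $n\ll p$, a single sample
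can leave a visible trace in $T$, and these traces can encode a hard
system of integer equations. If $n\gg p$, each trace is masked by the
noise. This does not settle the matter, because the sum of the latent
vectors can have variance of order $np$ in some directions, so that
conditioning on $T$ still imposes a strong collective constraint. Most
of the work for the positive result goes into showing that this
constraint creates no bottleneck.

\subsection{Some examples}
\label{sec:SomeExamples}

\noindent{\bf Ising models (unknown fields).}
Let $h(x)=\exp\{\sum_{(i,j)\in E}J_{ij}(2x_i-1)(2x_j-1)\}$, where the
graph $([p],E)$ has degrees at most $k$, $|J_{ij}|\le\beta$, and the
numbers $e^{J_{ij}}$ are rational. Here $k$ and $\beta$ are constants.
No latent vector appears in this definition, but we will see that the
class is noisy for all $k$ and $\beta$. The hardness result of
\cite{Mon15} concerns antiferromagnets with $(k-1)\tanh\beta>1$. For
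$(k-1)\tanh\beta<1$ our positive result applies unconditionally.

\vspace{0.3cm}

\noindent{\bf Latent class models.}
Let $\nu$ be a probability measure on at most $p$ points of
$\{0,1\}^p$, given as a list with rational weights, and let
\begin{align}
h(x)=\sum_u\nu(u)\prod_{i=1}^p\Big(\frac14+\frac12\,{\bf 1}\{x_i=u_i\}\Big)\,.
\label{eq:Mixture}
\end{align}
We denote this class by $\cM_p$. It is noisy by construction, and it
provides our hard instances.

\subsection{Paper outline}

Section \ref{sec:Main} states the positive result and proves it, given
two propositions that are established in Appendices \ref{app:Simple}
and \ref{app:Details}. Section \ref{sec:Example} proves the lower
bounds. Section \ref{sec:Discussion} discusses earlier work and the
limits of our results.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and
$|x|_V^2=x^{\sT}Vx$. The moment map is $\tau_*(\theta)=\E_\theta X$. It
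is a bijection from $\reals^p$ to $(0,1)^p$ with Jacobian
$\Cov_\theta(X)$, and $\theta_*$ denotes its inverse. For a tuple $U$,
$U_{-\ell}$ is the tuple without its $\ell$-th element. To sample a law
\emph{with error $\xi$} means to do so within total variation distance
$\xi$. \emph{Polynomial time} means polynomial in $p$, $n$, $1/\xi$ and
the description length of the input, which includes $h$. The constants
$C,c>0$ may change from line to line.

\section{Efficient regeneration from nearly linearly many samples}
\label{sec:Main}

We use the notion of estimator introduced in \cite{Mon15}.

\begin{definition}\label{def:Estimator}
Let $\cH=(\cH_p)_{p\ge1}$ be a class of weights. A \emph{polynomial
consistent estimator from sufficient statistics} for $\cH$ is a
polynomial-time algorithm that, given $h\in\cH_p$, a rational
$\tau\in(0,1)^p$ and $\xi>0$, returns $\hat\theta$ with
$|\hat\theta-\theta_*(\tau)|\le\xi$.
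\end{definition}

\begin{definition}\label{def:Noisy}
Fix a rational $\alpha\in(0,1/2)$. The class $\cH$ is
\emph{$\alpha$-noisy} if the following hold.
\begin{enumerate}
\item[{\sf C1.}] For each $h\in\cH_p$ there is a probability measure
$\nu$ on $\{0,1\}^p$ such that $X\sim p_0$ is obtained from $U\sim\nu$
by flipping each bit independently with probability $\alpha$.
\item[{\sf C2.}] Given $h$, $x$ and $\xi$, the law of $U$ given $X=x$
can be sampled with error $\xi$ in polynomial time.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{reduction} is a randomized algorithm $\sK$ that maps $(h,n,T)$
to a dataset in $(\{0,1\}^p)^n$. Its error $\Err(\sK;h,n,\theta)$ is the
total variation distance between $p_\theta^{\otimes n}$ and the law of
its output, when $T$ is computed from $X^{(n)}\sim p_\theta^{\otimes n}$.
\end{definition}

We next state the positive result.

\begin{theorem}\label{thm:Main}
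Let $\cH$ be an $\alpha$-noisy class that has a polynomial consistent
estimator from sufficient statistics, and fix $\delta\in(0,1/2)$. There
exist a constant $C_0=C_0(\alpha,\delta)$ and a polynomial-time
algorithm with the following property. Given $h\in\cH_p$, $\xi>0$,
\begin{align}
n\ge C_0\,p\,e^{10\sqrt{\log p}}\label{eq:SampleSize}
\end{align}
and any integer vector $t\in[\delta n,(1-\delta)n]^p$, it samples the
law of $X^{(n)}$ given $nT=t$ with error $\xi$.
\end{theorem}

\begin{corollary}\label{coro:Reduction}
Let $\cH$ be as in Theorem \ref{thm:Main} and fix $\theta_{\max}$. There
exist $C_0,c>0$, depending on $\alpha$ and $\theta_{\max}$, and a
polynomial-time reduction $\sK$ with precision parameter $\xi$, such that
\begin{align}
\Err(\sK;h,n,\theta)\le\xi+2p\,e^{-cn}\label{eq:Err}
\end{align}
whenever $h\in\cH_p$, $\|\theta\|_\infty\le\theta_{\max}$ and
(\ref{eq:SampleSize}) holds. Hence every polynomial-time procedure that
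uses $X^{(n)}$ has a polynomial-time counterpart that uses only $T$,
whose risk differs by at most (\ref{eq:Err}) for every loss with values
in $[0,1]$.
\end{corollary}

\begin{remark}
The estimator is used only to sample from $p_\theta$ with
$\|\theta\|_\infty$ bounded, and any polynomial-time sampler can replace
it. For Ising models with $(k-1)\tanh\beta<1$, the partition function
has a fully polynomial approximation scheme under arbitrary fields
\cite{ZLB11}. Conditioning on spins only changes the fields, so this
gives a sampler. Theorem \ref{thm:Main} and Corollary
\ref{coro:Reduction} therefore hold for these models with no further
hypothesis.
\end{remark}

The rest of this section contains the proofs. Let
$a=\alpha/(1-\alpha)$. We extend $p_\theta$ to a joint law of $(U,X)$ by
tilting the joint law in {\sf C1} by $e^{\<\theta,x\>}$, so that the law
of $U$ given $X$ does not depend on $\theta$. For $0\le s,t\le n$, let
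\begin{align}
w_t(s)=\prob\big({\rm Binom}(s,1-\alpha)+{\rm Binom}(n-s,\alpha)=t\big)\,,
\label{eq:W}
\end{align}
where the two binomials are independent. The following facts are proved
in Appendix \ref{app:Simple}.

\begin{proposition}\label{prop:Simple}
\mbox{}
\begin{enumerate}
\item[{\sf Fact1.}] Under {\sf C1}, the odds of
$\tau_i=\tau_{*,i}(\theta)$ lie in $[ae^{\theta_i},a^{-1}e^{\theta_i}]$,
and $\Cov_\theta(X)\succeq a^2\,{\rm diag}(\tau_i(1-\tau_i))$.
\item[{\sf Fact2.}] If {\sf C1} holds and a polynomial consistent
estimator exists, then for each fixed $\theta_{\max}$ the laws
$p_\theta$ with $\|\theta\|_\infty\le\theta_{\max}$ can be sampled with
error $\xi$ in polynomial time.
\item[{\sf Fact3.}] The Ising class of Section \ref{sec:SomeExamples} is
$\alpha$-noisy for some $\alpha=\alpha(k,\beta)$.
\item[{\sf Fact4.}] There exist $M,C$, depending on $\alpha$ and
$\delta$, with the following property. For $n\ge C$ and each integer
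$t\in[\delta n,(1-\delta)n]$ there is a compactly supported log-concave
function $q_t$ on $\reals$ such that
\begin{align}
\widetilde w_t(s)\equiv\int e^{-M(y-s)^2/(2n)}\,q_t(y)\,{\rm d}y
\end{align}
satisfies $|\log\widetilde w_t(s)-\log w_t(s)|\le C/n$ for all
$s\in\{0,\dots,n\}$.
\end{enumerate}
\end{proposition}

{\sf Fact4} lets us replace the bit flips by Gaussian noise. To handle
that case, let $\mu$ be a finitely supported probability measure on
$\reals^p$. Let $W_1,\dots,W_k\sim\mu$ and $Y\sim{\sf N}(0,\id)$ be
independent. Denote by $P_k$ the density of $W_1+\dots+W_k+Y$, and by
$\pi_{k,y}$ the law of $(W_1,\dots,W_k)$ given that this sum equals $y$.
Differentiating twice gives
\begin{align}
-\nabla^2\log P_k(y)=\id-\Cov_{\pi_{k,y}}(W_1+\dots+W_k)\,.\label{eq:Tweedie}
\end{align}
The next estimate is proved in Appendix \ref{app:Details}. We have not
tried to optimize it.

\begin{proposition}\label{prop:Gauss}
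Let $n$ exceed an absolute constant, and let the support of $\mu$ have
diameter at most $e^{-5\sqrt{\log n}}$. Then, for all $y\in\reals^p$ and
all functions $\Phi$ of $W=(W_1,\dots,W_n)\sim\pi_{n,y}$,
\begin{align}
-\nabla^2\log P_n(y)\succeq\frac{\id}{2(n+1)}\,,\qquad
\Var(\Phi)\le2\sum_{\ell=1}^n\E\,\Var(\Phi\,|\,W_{-\ell})\,.
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Attach a latent vector $U_\ell$ to each sample. Given $nT=t$, the tuple
$U=(U_1,\dots,U_n)$ has law
\begin{align}
\pi(u)\propto\prod_{\ell=1}^n\nu(u_\ell)\prod_{i=1}^pw_{t_i}(s_i)\,,\qquad
s=\sum_{\ell=1}^nu_\ell\,.\label{eq:Latent}
\end{align}
Given $U$ and $t$, the $p$ columns $(X_{\ell,i})_{\ell\le n}$ are
independent. Each is a vector of independent bits conditioned on their
sum, and can be sampled by dynamic programming. It is therefore enough
to sample from $\pi$. We use the Glauber dynamics, which picks a uniform
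$\ell\in[n]$ and redraws $U_\ell$ given $U_{-\ell}$.

We first implement one step. Let $w'_i$ be the law of
$\sum_{m\ne\ell}X_{m,i}$ given $U_{-\ell}$, under $\theta=0$. Given
$U_{-\ell}$ and $nT=t$, the sample $X_\ell$ has law proportional to
$p_0(x)\prod_iw'_i(t_i-x_i)$. This law is exactly $p_\theta$, with
\begin{align}
e^{\theta_i}=\frac{w'_i(t_i-1)}{w'_i(t_i)}\in
\Big[\frac{a\,t_i}{n-t_i},\,\frac{a^{-1}t_i}{n-t_i}\Big]\,.
\end{align}
To see the bounds, note that $w'_i(j)$ is proportional to the elementary
symmetric polynomial $e_j(o)$ of $n-1$ odds $o_m\in\{a,a^{-1}\}$, and
that $j\,e_j(o)=\sum_{|A|=j-1}\prod_{m\in A}o_m\sum_{m'\notin A}o_{m'}$.
Thus $\|\theta\|_\infty$ is bounded in terms of $\alpha$ and $\delta$.
We draw $X_\ell$ by {\sf Fact2}, and then $U_\ell$ given $X_\ell$ by
{\sf C2}.

We next bound the spectral gap. Define $\widetilde\pi$ as in
(\ref{eq:Latent}), with $\widetilde w$ in place of $w$. By {\sf Fact4},
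$|\log(\widetilde\pi/\pi)|\le Cp/n\le C$. Set
$W_\ell=\sqrt{M/n}\,U_\ell$, and let $\mu$ be the corresponding
rescaling of $\nu$. Its support has diameter at most $\sqrt{Mp/n}$.
For $C_0$ large, (\ref{eq:SampleSize}) implies
$ne^{-10\sqrt{\log n}}\ge Mp$, so Proposition \ref{prop:Gauss} applies.

By the form of $\widetilde w$, the measure $\widetilde\pi$ is the first
marginal of a pair $(U,y)$ with two properties. Given $y$, the tuple $W$
has law $\pi_{n,y}$. The vector $y$ has density proportional to
$P_n(y)q(y)$, with $q$ log-concave. For any function $\Phi$ of $U$, the
Brascamp--Lieb inequality \cite{BL76} gives
\begin{align}
\Var\big(\E[\Phi|y]\big)\le2(n+1)\,\E\,\big|\nabla_y\E[\Phi|y]\big|^2\,.
\end{align}
The gradient equals $\Cov(\Phi,\sum_\ell W_\ell\,|\,y)$, and
$\Cov(\sum_\ell W_\ell\,|\,y)\preceq\id$ by (\ref{eq:Tweedie}) and
Proposition \ref{prop:Gauss}. Its squared norm is hence at most
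$\Var(\Phi|y)$. It follows that
\begin{align}
\Var_{\widetilde\pi}(\Phi)&\le(2n+3)\,\E\,\Var(\Phi|y)
\le(4n+6)\sum_{\ell}\E\,\Var(\Phi\,|\,U_{-\ell},y)\nonumber\\
&\le(4n+6)\sum_{\ell}\E\,\Var_{\widetilde\pi}(\Phi\,|\,U_{-\ell})\,.
\end{align}
Variances and mean conditional variances are minimal mean square
errors, so they change by bounded factors when $\widetilde\pi$ is
replaced by $\pi$. The Glauber dynamics for $\pi$ therefore has spectral
gap at least $c/n^2$. Its spectrum is nonnegative, since it is an
average of projections.

Start the chain from $\nu^{\otimes n}$, which can be sampled by
{\sf Fact2} and {\sf C2}. Since $\alpha^n\le w_t(s)\le1$, this law has
density at most $\alpha^{-np}$ with respect to $\pi$. After
$Cn^2(np+\log(1/\xi))$ steps the chain is within $\xi/2$ of $\pi$. We
make polynomially many calls to approximate samplers, so an inverse
polynomial error in each call keeps their total error below $\xi/2$.
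\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:Reduction}]
By {\sf Fact1}, $\tau_*(\theta)\in[2\delta,1-2\delta]^p$ for some
$\delta=\delta(\alpha,\theta_{\max})>0$. By Hoeffding's inequality,
$T\in[\delta,1-\delta]^p$ except with probability $2pe^{-2\delta^2n}$.
On this event we apply Theorem \ref{thm:Main}.
\end{proof}

\section{An example}
\label{sec:Example}

In this section we show that the exponent of $p$ in
(\ref{eq:SampleSize}) cannot be lowered, either in Theorem
\ref{thm:Main} or in Corollary \ref{coro:Reduction}. A general reduction
only has to work for typical values of $T$, and to rule it out we use an
average-case assumption.

\begin{assumption}[Short integer solution]\label{ass:SIS}
Let $q$ be the least prime above $\lambda^5$, and let $A$ be a uniformly
random $\lambda\times\lambda^5$ matrix over $\Z_q$. Every randomized
polynomial-time algorithm has success probability tending to $0$, as
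$\lambda\to\infty$, in finding a nonzero integer vector $z$ with
$Az=0\bmod q$ and $\|z\|_1\le\lambda^3$.
\end{assumption}

This assumption follows from the worst-case hardness of approximating
the shortest independent vectors of a lattice within polynomial factors
\cite{Ajt96,GPV08}.

\begin{theorem}\label{thm:Lower}
The class $\cM=(\cM_p)$ of latent class models (\ref{eq:Mixture}) has
the following properties.
\begin{enumerate}
\item[(a)] It is $(1/4)$-noisy and has a polynomial consistent estimator
from sufficient statistics. One can evaluate $\log Z(\theta)$ and sample
from $p_\theta$ in polynomial time.
\item[(b)] Fix $\gamma\in(0,1)$. Unless $\RP=\NP$, no polynomial-time
algorithm samples the law of $X^{(n)}$ given $nT=t$ with error $1/2$ for
all $h\in\cM_p$, all $n\in[p^\gamma,2p^\gamma]$ and all integer
$t\in[n/4,3n/4]^p$.
\item[(c)] Fix $\eta>0$ and let $p^\eta\le n(p)\le p^{1-\eta}$. Under
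Assumption \ref{ass:SIS}, every polynomial-time reduction $\sK$ satisfies
\begin{align}
\lim_{p\to\infty}\ \sup_{h\in\cM_p}\ \sup_{\|\theta\|_\infty\le1}
\Err(\sK;h,n(p),\theta)=1\,.
\end{align}
\end{enumerate}
\end{theorem}

\subsection{Tractable estimation from sufficient statistics}

\begin{proof}[Proof of Theorem \ref{thm:Lower}(a)]
Condition {\sf C1} holds by definition, and {\sf C2} by enumerating the
support of $\nu$. The partition function is a sum of at most $p$
explicit products, and $p_\theta$ is an explicit mixture of product
measures. The point $\theta_*(\tau)$ minimizes
$\log Z(\theta)-\<\tau,\theta\>$. By {\sf Fact1} it lies in the box
$|\theta_i-\log(\tau_i/(1-\tau_i))|\le\log3$, and on this box the
objective is strongly convex with modulus $c\min_i\tau_i(1-\tau_i)$.
The ellipsoid method \cite{GLS88} locates it within $\xi$ in time
polynomial in the input length and $\log(1/\xi)$.
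\end{proof}

\subsection{Intractability of the classical reduction}

\begin{proof}[Proof of Theorem \ref{thm:Lower}(b)]
We reduce from exact cover: given distinct nonempty sets
$E_1,\dots,E_m\subseteq[d]$, decide whether some of them partition
$[d]$. Index the coordinates by $[d]\times[p']$, where $p'$ is a large
fixed power of $d+m$, and let $p=dp'$. Choose
$n\in[p^\gamma,2p^\gamma]$ with $n\equiv3\bmod4$. If the power is large
enough, then $n\ge\max(d,7)$ and $p'/n\gg d\log(nm)$.

Let $U=0$ with probability $1-1/n$, and let $U$ be the indicator of
$E_b\times[p']$ with probability $1/(nm)$ for each $b$. Set
$t_i=t_0\equiv(n+1)/4$ for all $i$, and write $w=w_{t_0}$. By
(\ref{eq:Latent}), conditioning on $nT=t$ multiplies the prior of the
latent vectors by $\prod_{r\le d}w(s_r)^{p'}$. Here $s_r$ is the number
of samples whose set contains $r$.

We claim that $w$ has a strict maximum at $s=1$. Let $L$ be a list of
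$t_0$ entries equal to $3$ and $n-t_0$ entries equal to $1/3$. These are
the likelihood ratios of an observed $1$ and an observed $0$, so
$w(s)/w(0)=e_s(L)/\binom ns$. By Newton's inequalities, $w$ is
log-concave. The list has mean $\bar L=1+2/(3n)$ and variance
$v\ge4/3$. Since $(n-1)\bar L\le n$,
\begin{align}
\frac{w(1)}{w(0)}=1+\frac2{3n}\,,\qquad
\frac{w(2)}{w(1)}=\bar L-\frac{v}{(n-1)\bar L}\le1-\frac2{3n}\,.
\end{align}
Hence $w(s)\le e^{-1/(2n)}w(1)$ for all $s\ne1$.

Suppose that an exact cover exists. The event that all $s_r$ equal $1$
then has prior probability at least $(nm)^{-d}/4$. Its conditional
probability is at least $1-4(nm)^de^{-p'/(2n)}=1-o(1)$.

Fix latent vectors in this event. The columns of the dataset are
conditionally independent. In column $(r,i)$, the sample that covers $r$
shows a $1$ with probability $3t_0/(n\bar L)\ge3/4$. Any other sample
does so with probability at most $t_0/(n-1)\le1/3$. Majority votes over
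$i\in[p']$ thus reveal the set of every sample with probability
$1-o(1)$. A sampler with error $1/2$ therefore produces an exact cover
with probability at least $1/2-o(1)$. A cover can be verified, so
$\RP=\NP$.
\end{proof}

\subsection{Intractability of every reduction}

The proof of part (c) places many copies of one lattice instance in the
model. A reduction that changes the sum of the latent vectors in a copy
loses a little information about $\theta$. These losses add up, so the
reduction must preserve the sum in most copies. It cannot know the
summands, and so it finds a collision.

\begin{proof}[Proof of Theorem \ref{thm:Lower}(c)]
We may assume that $\eta$ is rational. Suppose that, for infinitely many
$p$, the error of $\sK$ is at most $1-c_0$ for all $h\in\cM_p$ and all
$\|\theta\|_\infty\le1$, where $c_0>0$ is fixed. For such a $p$ let
$\lambda=\lfloor p^{\eta/15}\rfloor$, so that
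\begin{align}
\lambda^{15}\le n\le p/\lambda^{15}\,,\qquad\log p=O(\log\lambda)\,.
\end{align}
We will solve the instance $A$ of Assumption \ref{ass:SIS} with
probability at least $c_0-o(1)$. This is a contradiction, because a
solver can try all the polynomially many pairs $(p,n)$ that correspond
to $\lambda$. We assume that the $m=\lambda^5$ columns of $A$ are
distinct, since otherwise a solution is immediate.

\vspace{0.2cm}

\noindent{\bf The model.}
Let $d=\lambda\lceil\log_2q\rceil+1$. For $b\in[m]$, let
$a_b\in\{\pm1\}^d$ list the binary digits of column $b$ of $A$, written
as signs, followed by a $+1$. For integer $z$,
\begin{align}
\sum_bz_ba_b=0\quad\Longrightarrow\quad Az=0\bmod q\,.\label{eq:Digits}
\end{align}
Let $p'$ be the largest power of two not exceeding $p/d$, and let
$N=\lfloor n/\lambda^2\rfloor$. Let $v_1,\dots,v_N\in\{\pm1\}^{p'}$ be
distinct rows of a Hadamard matrix.

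We describe bits by spins $2x-1$. On the first $p'd$ coordinates, the
latent vector is uniform over the $2Nm\le p$ vectors
$\pm v_j\otimes a_b$. We call $(j,b,\pm)$ its \emph{label} and $j$ its
\emph{group}. On the remaining coordinates we set $U_i=0$ and
$\theta_i=0$, and we ignore them from now on.

For a labeled dataset, let $c_{jb}$ be the number of labels $(j,b,+)$
minus the number of labels $(j,b,-)$. Let $n_j$ be the size of group
$j$, and set
\begin{align}
y_j=\sum_bc_{jb}\,a_b\in\Z^d\,,\qquad y=(y_1,\dots,y_N)\,.
\end{align}
The latent spin vectors sum to $\sum_jv_j\otimes y_j$. Hence, for any
$\theta$, \emph{the law of $T$ given the labels depends on them only
through $y$.}

\vspace{0.2cm}

\noindent{\bf The parameters.}
The vectors $g_{jr}=(2/p')\,v_j\otimes e_r$, for $j\le N$ and $r\le d$,
are orthogonal, with $|g_{jr}|^2=4/p'$. Let $\kappa=\lambda^{-4}$. For
$\vartheta\in[-\kappa,\kappa]^{Nd}$, take $\theta=2\varphi$ with
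$\varphi=\sum_{j,r}\vartheta_{jr}g_{jr}$. Then $|\varphi|\le\kappa$ for
large $\lambda$. Let $\hat y_{jr}=\<g_{jr},\sum_\ell(2X_\ell-1)\>$. The
likelihood of the data relative to $\vartheta=0$ has the form
$\exp\{\<\vartheta,\hat y\>-\Psi(\vartheta)\}$, where
$\nabla\Psi(\vartheta)=\E_\vartheta\hat y$. The estimates below are
uniform in $\vartheta$ and $A$.

A latent spin vector $u$ has probability proportional to
$\prod_i(1+\frac12u_i\tanh\varphi_i)$, and hence to
$\exp\{\frac12\<u,\varphi\>+O(\kappa^2)\}$. For the label $(j,b,\pm)$ we
have $\frac12\<u,\varphi\>=\pm\<\vartheta_j,a_b\>$. So every label has
probability $(1+O(d\kappa))/(2Nm)$. By the symmetry of the signs,
$\E y_{jr}=O(\lambda^2d\kappa)=o(1)$.

Given $u$, the observed spins are independent with means
$\frac12u_i+\frac34\varphi_i+O(\varphi_i^2)$. Given all the labels,
$\hat y_{jr}-y_{jr}$ therefore has mean $O(n\kappa/p')$, and it is
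subgaussian with variance proxy $4n/p'=O(d/\lambda^{15})$. We conclude
that
\begin{align}
\|\nabla\Psi(\vartheta)\|_\infty=o(1)\,,\label{eq:Psi}
\end{align}
and, by Chernoff bounds, that with probability $1-o(1)$
\begin{align}
\|\hat y-y\|_\infty\le\frac1{50}\,,\qquad
\frac{\lambda^2}2\le n_j\le2\lambda^2\quad\mbox{for all }j\,.\label{eq:Good}
\end{align}
Distinct latent vectors differ in at least $p'$ coordinates. Decoding
each sample to the nearest latent vector thus recovers all the labels
with probability $1-o(1)$.

\vspace{0.2cm}

\noindent{\bf The solver.}
Draw $\sigma$ uniformly from $\{\pm1\}^{Nd}$ and set
$\vartheta=\kappa\sigma$. Generate a labeled dataset from $p_\theta$,
and run $\sK$ on its average $T$. Decode the output of $\sK$, and let
$c'$ and $y'$ be the resulting counts and sums. Return any vector
$c_j-c'_j$ that solves the instance.

\vspace{0.2cm}

\noindent{\bf Most sums are preserved.}
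Let $\Gamma(y)=\kappa\<\sigma,y\>-\kappa^2|y|^2/2$. Replacing a label in
group $j$ by one in group $j'$ changes $\Gamma(y)$ by at most
$Cd\kappa(1+\kappa n_j+\kappa n_{j'})$. The Efron--Stein inequality gives
\begin{align}
\Var(\Gamma(y)\,|\,\sigma)\le Cnd^2\kappa^2=o(\kappa^4N^2)\,,
\end{align}
where we used $n\ge\lambda^{15}$. Given $\sigma$, a genuine dataset
therefore has decoded value of $\Gamma$ within $\kappa^2N/100$ of
$\E[\Gamma(y)|\sigma]$, with probability $1-o(1)$. The output of $\sK$
has the same property with probability at least $c_0-o(1)$. Hence
\begin{align}
\prob\big(\Gamma(y')-\Gamma(y)\ge-\kappa^2N/50\big)\ge c_0-o(1)\,.\label{eq:Pass}
\end{align}

Now condition on the data, their labels and the coins of $\sK$, and
assume (\ref{eq:Good}). This fixes the integer vector $\Delta=y'-y$.
The labels are independent of $\sigma$ given the data, so the posterior
of $\sigma$ is proportional to
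$\exp\{\kappa\<\sigma,\hat y\>-\Psi(\kappa\sigma)\}$. By (\ref{eq:Psi}),
the mean of $\sigma_{jr}$ given all the other signs is
$\tanh(\kappa(\hat y_{jr}+o(1)))$. This is within $\kappa/10$ of
$\kappa y_{jr}$, because $|y_{jr}|\le2\lambda^2$ and
$(\kappa\lambda^2)^3=o(\kappa)$.

Reveal the signs one at a time, and let $\mathcal Z$ be the martingale
part of $\<\sigma,\Delta\>$. It has mean zero and variance at most
$|\Delta|^2$. Since $\|\Delta\|_1\le|\Delta|^2$,
\begin{align}
\Gamma(y')-\Gamma(y)=\kappa\<\sigma-\kappa y,\Delta\>-\frac{\kappa^2}2|\Delta|^2
\le\kappa\mathcal Z-\frac25\kappa^2|\Delta|^2\,.
\end{align}
Suppose $|\Delta|^2\ge N/4$. By Chebyshev's inequality,
$\mathcal Z\le\kappa|\Delta|^2/5$ except with probability
$100/(\kappa^2N)=o(1)$, and then
$\Gamma(y')-\Gamma(y)\le-\kappa^2N/20$. Comparing with (\ref{eq:Pass}),
we find that with probability at least $c_0-o(1)$, fewer than $N/4$
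groups have $y'_j\ne y_j$.

\vspace{0.2cm}

\noindent{\bf Few counts are preserved.}
Fix $j$. Condition on $\sigma$, on the group of each sample, and on all
labels outside group $j$. Assume $n_j\in[\lambda^2/2,2\lambda^2]$. The
labels in group $j$ are then i.i.d., and each index $b$ has probability
at most $2/m$.

Fix a vector $c$ with $\|c\|_1\le n_j$. If $c_j=c$, every index that is
drawn and lies outside the support of $c$ is drawn at least twice. So at
least half of the draws fall in the support of $c$ or repeat an earlier
index. Each draw does so with conditional probability at most $4n_j/m$.
Thus $\prob(c_j=c)\le2^{n_j}(4n_j/m)^{n_j/2}\le2^{-n_j}$.

The input of $\sK$ depends on $c_j$ only through $y_j$, which takes at
most $(2n_j+1)^d$ values. Therefore
\begin{align}
\prob(c'_j=c_j)\le(2n_j+1)^d\,2^{-n_j}=o(1)\,.
\end{align}
By Markov's inequality, with probability $1-o(1)$, fewer than $N/4$
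groups have $c'_j=c_j$.

Finally, at most $N/4$ groups have $\|c'_j\|_1>4n/N$. So with
probability at least $c_0-o(1)$, some group has $y'_j=y_j$,
$c'_j\ne c_j$ and $\|c_j-c'_j\|_1\le7\lambda^2$. By (\ref{eq:Digits}),
the vector $c_j-c'_j$ is a solution.
\end{proof}

\section{Discussion and related literature}
\label{sec:Discussion}

The closest earlier results are those of Montanari \cite{Mon15} and of
Bresler, Gamarnik and Shah \cite{BGS14}. They show that inverting the
moment map allows one to approximate the partition function, and
related equivalences appear in \cite{RK13,SV14}. {\sf Fact2} is a
variant of their argument. The observation that the classical reduction
can be inefficient, and the distinction between it and other
reductions, are also from \cite{Mon15}. Jayakumar et al. \cite{JSV26}
restore tractable estimation for Ising models by keeping moments of
higher order. These works concern the estimation of parameters.

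Our notion of error is Le Cam's deficiency \cite{LeC64}, restricted to
efficient kernels. The classical reduction is known in statistics as
co-sufficient sampling. Markov chains for it were proposed in
\cite{DS98,LOS07}, and an approximate version in \cite{BJ22}. Axelrod et
al. \cite{AGH22} need it for sample amplification, and implement it when
a suitable ancillary statistic is available. I am not aware of an
earlier polynomial-time guarantee for it under an assumption as weak as
tractable estimation.

It is known that conditioning can be hard in the worst case when the
model itself is easy. Examples are three-way contingency tables
\cite{IJ94}, and a single sample of the ferromagnetic Ising model at
fixed magnetization \cite{CDKP22}. Theorem \ref{thm:Lower}(b) is of this
kind. It holds despite independent noise on every bit, up to the optimal
exponent of the sample size. Theorem \ref{thm:Lower}(c) applies to
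typical data and to reductions that need not preserve $T$.

A natural route to Theorem \ref{thm:Main} would be a saddlepoint
approximation for the law of $T$. The general error bounds for such
approximations require $n\gg p^2$ \cite{Kat25}. Appendix
\ref{app:Details} avoids this requirement by approximating only second
differences of the log-density. The measures $\pi_{k,y}$ studied there
have a repulsive interaction of large norm and arbitrary rank.
Mikulincer and Sohn \cite{MS25} prove rapid mixing for Ising models with
one such repulsive direction. Guo, Spielman and Zhang \cite{GSZ26} prove
a spectral gap for spin systems on the complete graph whose interaction
matrix has positive diagonal and one positive eigenvalue. Our
interaction $e^{-\<x,y\>}$ has in general many positive eigenvalues. The
passage from pair correlations to a spectral gap, in Step 1 of Appendix
\ref{app:Details}, is the method of Carlen, Carvalho and Loss
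\cite{CCL03} and of spectral independence \cite{ALO20}.

Some questions remain open. Our results determine the exponent of the
threshold, but not its lower order factors. The lower bounds are for
latent class models, and the threshold for Ising models of bounded
degree may be smaller. Theorem \ref{thm:Lower}(c) rules out simulating
the data, but does not exhibit a hypothesis test that becomes hard.
Finally, Theorem \ref{thm:Main} says nothing about weights that are not
noisy.

\appendix

\section{Simple properties of noisy families}
\label{app:Simple}

In this appendix we prove Proposition \ref{prop:Simple}.

\vspace{0.25cm}

\noindent{\sf Fact1.}
Under $p_\theta$ and given $U$, the bits $X_i$ are independent with odds
$a^{\pm1}e^{\theta_i}$. Averaging over $U$ gives the first claim. The
conditional odds are within a factor $a^{-2}$ of the odds of $\tau_i$,
so $\Var(X_i|U)\ge a^2\tau_i(1-\tau_i)$. The second claim follows from
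$\Cov_\theta(X)\succeq\E\,\Cov_\theta(X|U)$.

\vspace{0.25cm}

\noindent{\sf Fact2.}
We first compute $\tau_*(\theta)$ for $\|\theta\|_\infty\le L$. By
{\sf Fact1}, it lies in $D=[\delta',1-\delta']^p$ with
$\delta'=ae^{-L}/2$. On $D$, the Jacobian of $\theta_*$ is symmetric,
with eigenvalues in $[1/p,\Lambda]$ for $\Lambda=2/(a^2\delta')$. Let
${\sf P}$ be the projection on $D$. The map
\begin{align}
\tau\mapsto{\sf P}\big(\tau+(\theta-\theta_*(\tau))/\Lambda\big)
\end{align}
is a contraction of $D$ with ratio $1-1/(p\Lambda)$ and fixed point
$\tau_*(\theta)$. We iterate it, using the estimator for $\theta_*$ and
rounding the iterates. An error $\xi'$ in each iteration contributes at
most $p\Lambda\xi'$ in total. This gives $\tau_*(\theta)$ within $\xi$ in
time polynomial in the input length, $e^L$ and $1/\xi$.

We now draw the bits in order. Given $x_1,\dots,x_{i-1}$, replace
$\theta_j$ by $(2x_j-1)L$ for $j<i$, where
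$L=\theta_{\max}+\log(Cp^2/\xi)$. This does not change the conditional
law of $X_i$. By {\sf Fact1}, the conditioning event now has probability
at least $1-pe^{-L}/a$. So the $i$-th mean of the modified model is
within $\xi/(2p)$ of the required conditional probability. Computing it
to the same accuracy gives a sampler with error $\xi$.

\vspace{0.25cm}

\noindent{\sf Fact3.}
We use the induction familiar from the local lemma \cite{SS05}, and
truncate it as in \cite{Wei06}. Let $x^i$ be $x$ with bit $i$ flipped.
The ratio $p_0(x^i)/p_0(x)$ is at most $K=e^{2k\beta}$. It depends only
on the bits in the set $N_i$ formed by $i$ and its neighbors. Choose
$\alpha$ so that $a\le1/(100(k+1)K)$.

The channel that flips bit $j$ has inverse
$f(x)\mapsto\frac{1-\alpha}{1-2\alpha}(f(x)-af(x^j))$. Let $f_A$ be the
result of applying this inverse to $p_0$ for all $j\in A$, and let
$r_A(i,x)=f_A(x^i)/f_A(x)$. We show by induction on $|A|$ that $f_A>0$
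and $r_A\le2K$. For $j\in A$,
\begin{align}
f_A(x)=\frac{1-\alpha}{1-2\alpha}\,f_{A\setminus j}(x)\,
\big(1-a\,r_{A\setminus j}(j,x)\big)>0\,.
\end{align}
Write $A\cap N_i=\{j_1,\dots,j_m\}$ and
$A_l=A\setminus\{j_1,\dots,j_l\}$. Since $A_m$ avoids $N_i$, we have
$r_{A_m}(i,x)=r_\emptyset(i,x)$. Hence
\begin{align}
r_A(i,x)=r_\emptyset(i,x)\prod_{l=1}^m
\frac{1-a\,r_{A_l}(j_l,x^i)}{1-a\,r_{A_l}(j_l,x)}
\le K(1-2aK)^{-(k+1)}\le2K\,.\label{eq:Recursion}
\end{align}
This proves {\sf C1}, with $\nu=f_{[p]}$.

The recursion (\ref{eq:Recursion}) has at most $2k+2$ branches. It
contracts errors in $\log r$ by a factor $(2k+2)\cdot4aK\le1/2$.
Truncating it at logarithmic depth computes $r_A$ to any inverse
polynomial relative accuracy in polynomial time. The vector
$(U_1,\dots,U_i,X_{i+1},\dots,X_p)$ has law $f_{[i]}$. Given $X$ and
$U_1,\dots,U_{i-1}$, the odds of $U_i$ are therefore $a^{\pm1}$ times a
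value of $r_{[i]}(i,\cdot)$. Drawing $U_1,\dots,U_p$ in order proves
{\sf C2}.

\vspace{0.25cm}

\noindent{\sf Fact4.}
Let $\tau=t/n$ and $u=s/n$. Let $\Lambda_1$ and $\Lambda_0$ be the
cumulant generating functions of bits with means $1-\alpha$ and
$\alpha$. Let $\lambda=\lambda(u)$ solve
$u\Lambda_1'(\lambda)+(1-u)\Lambda_0'(\lambda)=\tau$, and set
\begin{align}
J(u)=u\Lambda_1(\lambda)+(1-u)\Lambda_0(\lambda)-\lambda\tau\,,\qquad
v(u)=u\Lambda_1''(\lambda)+(1-u)\Lambda_0''(\lambda)\,.
\end{align}
For $u\in[0,1]$, $\lambda$ is bounded and $v$ is bounded below. By the
implicit function theorem, these functions extend to an interval
$[-c,1+c]$, with derivatives of each order bounded uniformly in
$\tau\in[\delta,1-\delta]$. On this interval,
$J''=-(\Lambda_1'-\Lambda_0')^2/v\le-c$.

Tilt the $n$ bits in (\ref{eq:W}) by $\lambda$, so that their sum has
mean $t$. The local limit theorem at the mean has relative error
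$O(1/n)$, because the cubic term in the Fourier inversion is odd. Thus
\begin{align}
w_t(s)=e^{nJ(u)}\,(2\pi n\,v(u))^{-1/2}\,\big(1+O(1/n)\big)\,.\label{eq:Saddle}
\end{align}

Let $M=2\sup_{u,\tau}|J''|$ and $F(u)=J(u)+Mu^2/2$. Then
$M/2\le F''\le M-c$. Let $F^*$ be the Legendre transform of $F$, on the
interval $I=F'([-c,1+c])$. Define $\chi$ on $I$ by
$\chi(F'(u))=(v(u)F''(u))^{-1/2}$. For $u\in[0,1]$, Laplace's method
gives
\begin{align}
\int_Ie^{n(ub-F^*(b))}\chi(b)\,{\rm d}b
=e^{nF(u)}\Big(\frac{2\pi}{n\,v(u)}\Big)^{1/2}\big(1+O(1/n)\big)\,.
\end{align}
Multiply by $e^{-nMu^2/2}$, substitute $y=nb/M$, and compare with
(\ref{eq:Saddle}). We obtain the claimed representation, with $q_t(y)$
proportional to
$\chi(b)\exp\{n(b^2/(2M)-F^*(b))\}\,{\bf 1}\{b\in I\}$. On $I$, its
logarithm has second derivative $n(1/M-1/F'')+O(1)$ with respect to $b$.
This is negative for large $n$.

\section{Finishing the proof of Theorem \ref{thm:Main}}
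\label{app:Details}

It remains to prove Proposition \ref{prop:Gauss}. We show, by induction
on $k$, that the second differences of $\log P_k$ are close to those of
a Gaussian log-density. In this appendix $t$ is an arbitrary point of
$\reals^p$. All constants are absolute, and in particular they do not
depend on the stage of the induction.

\vspace{0.25cm}

\noindent{\bf Setting.}
Let the support of $\mu$ have diameter at most $\eps\le1$. Let $\mu^u$
be the probability measure proportional to $e^{\<u,x\>}\mu(x)$. Let
$\Sigma(u)$ be its covariance, and $V_k(u)=\id+k\Sigma(u)$. A covariance
can be written as $\frac12\E(W-W')(W-W')^{\sT}$, with $W'$ an
independent copy of $W$. Hence two laws with density ratio
$e^{O(\eps^2)}$ have covariances within a factor $e^{O(\eps^2)}$ in the
semidefinite order. This applies to $\mu^u$ and $\mu^{u'}$ when
$|u-u'|=O(\eps)$.

For a density $P$ we write $g=-\nabla\log P$, $G=-\nabla^2\log P$, and
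\begin{align}
H_t(x,y)=\frac{P(t-x-y)\,P(t)}{P(t-x)\,P(t-y)}-1\,.
\end{align}
Translating $\mu$ only translates $P_k$, so we may center $\mu$ as
convenient.

A finitely supported positive measure $\omega$ on the ball
$\{|x|\le\eps\}$ is \emph{$V$-admissible} if
$\int xx^{\sT}{\rm d}\omega\preceq V$. For a kernel $H$, let $\|H\|_V$
be the supremum of its operator norm from $L^2(\omega)$ to
$L^2(\omega')$, over $V$-admissible $\omega$ and $\omega'$. We use four
elementary properties.
\begin{enumerate}
\item[{\sf N1.}] If $\omega$ is $RV$-admissible and $\omega'$ is
$R'V$-admissible, the operator norm is at most $\sqrt{RR'}\,\|H\|_V$.
\item[{\sf N2.}] A point mass of size $|x|_{V^{-1}}^{-2}$ at $x$ is
$V$-admissible. Hence
$\|H(x,\cdot)\|_{L^2(\omega)}\le\|H\|_V\,|x|_{V^{-1}}$ for
$V$-admissible $\omega$, and
$|H(x,y)|\le\|H\|_V\,|x|_{V^{-1}}|y|_{V^{-1}}$.
\item[{\sf N3.}] Admissibility is preserved if the points are multiplied
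by $s\le1$ and the masses by $s^{-2}$. Hence $H(sx,y)/s$, and its limit
as $s\to0$, have norm at most $\|H\|_V$.
\item[{\sf N4.}] We identify a matrix $G$ with the kernel $x^{\sT}Gy$.
Then $\|G\|_V=\|V^{1/2}GV^{1/2}\|_{\rm op}$.
\end{enumerate}

\begin{claim}\label{claim:Induction}
Let $n$ exceed an absolute constant, and let $B=e^{\sqrt{\log n}}$. Let
$j\ge0$ and $0\le k\le n$ be integers with $k<B^j$, and let
$\eps\le3^{-j/2}B^{-4}$. Then, for $P=P_k$ and all $t$,
\begin{align}
\|H_t+V^{-1}\|_V\le\frac1B\,,\qquad\mbox{where }V=V_k(g(t))\,.\label{eq:Star}
\end{align}
\end{claim}

Applying {\sf N3} in both variables to (\ref{eq:Star}) gives
$\|G(t)-V^{-1}\|_V\le1/B$. Together with (\ref{eq:Tweedie}), this shows
that (\ref{eq:Star}) implies
\begin{align}
\|H_t\|_V\le2\,,\qquad\frac{\id}{2(n+1)}\preceq G(t)\preceq\id\,.\label{eq:Conseq}
\end{align}
For $j=\lfloor\sqrt{\log n}\rfloor+1$ we have $n<B^j$ and $3^{j/2}\le B$.
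Proposition \ref{prop:Gauss} therefore follows from the claim, from
(\ref{eq:Conseq}) and from Step 1 below.

We prove the claim by induction on $k$, for all $j$, $\eps$ and $\mu$ at
once. For $k=0$ we have $V=\id$ and $H_t=e^{-\<x,y\>}-1$. Then
$|H_t+\<x,y\>|\le\<x,y\>^2$, and the Schur test bounds the norm in
(\ref{eq:Star}) by $\eps^2$. Now let $k\ge1$, and assume the claim for
all smaller values.

\vspace{0.25cm}

\noindent{\bf Step 1: a Poincar\'e inequality.}
We show that, under $\pi_{k,t}$,
\begin{align}
\Var(\Phi)\le2\sum_{\ell=1}^k\E\,\Var(\Phi\,|\,W_{-\ell})\,.\label{eq:Poincare}
\end{align}
Conditioning on some of the vectors leaves a measure $\pi_{l,t'}$ with
$l\le k$. Fix one with $l\ge2$, and translate so that $\E W_1=0$. In this
step $g$ and $H$ refer to $P_{l-2}$ at the point $t'$, and
$V=V_{l-2}(g)$. Let $\rho(x)\propto\mu(x)P_{l-2}(t'-x)$ be a probability
measure. The law of $(W_1,W_2)$ is proportional to
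$\rho(x)\rho(y)(1+H(x,y))$.

By (\ref{eq:Conseq}), $H=O(\eps^2)$, and the three laws $\rho$, $\mu^g$
and that of $W_1$ have density ratios $e^{O(\eps^2)}$. So $l\rho$ is
$CV$-admissible. Since $V^{-1}\succeq0$, (\ref{eq:Star}) gives, for all
$f$ with $\int f\,{\rm d}\rho=0$,
\begin{align}
\E f(W_1)f(W_2)\le\frac{C}{Bl}\,\E f(W_1)^2\,.
\end{align}
This holds on a subspace of codimension one. So the self-adjoint
operator $\mathcal Kf=\E[f(W_2)|W_1]$ is at most $C/(Bl)$ on centered
functions. It is also at least $-C\eps^2$, because $(W_1,W_2)$ has
density $1+O(\eps^2)$ with respect to the product of its marginals. For
centered $f_1,\dots,f_l$ with sum $f$, it follows that
\begin{align}
\Var\Big(\sum_\ell f_\ell(W_\ell)\Big)
=\sum_\ell\|f_\ell\|^2+\<f,\mathcal Kf\>-\sum_\ell\<f_\ell,\mathcal Kf_\ell\>
\le\Big(1+\frac CB\Big)\sum_\ell\|f_\ell\|^2\,.
\end{align}
By duality, $\sum_\ell\Var(\E[\Phi|W_\ell])\le(1+C/B)\Var(\Phi)$.
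Conditioning on a uniformly chosen one of the $l$ vectors thus retains,
on average, at least a fraction $(l-1-C/B)/l$ of the variance. The
product of these fractions over $l=2,\dots,k$ is at least $1/(2k)$,
since $B\gg\log n$. This is (\ref{eq:Poincare}).

\vspace{0.25cm}

\noindent{\bf Step 2: three blocks.}
From now on $P=P_k$ and $t$ is fixed. We write $g=g(t)$, $G=G(t)$,
$H=H_t$ and $V=V_k(g)$. We translate so that $\mu^g$ has mean zero.

Choose three disjoint sets of $m=\lfloor k/B\rfloor$ indices. Split $Y$
into independent parts $Y_1,Y_2,Y_3\sim{\sf N}(0,\id/3)$. For $b=1,2,3$,
let $S_b$ be the sum of $Y_b$ and the vectors in the $b$-th set. Let $Q$
be the density of $S_b$, and define $g^Q$, $G^Q$ and $H^Q$ from it.
After rescaling by $\sqrt3$, the induction hypothesis applies to $Q$,
with $j-1$ in place of $j$. Since
$V_k(u)\preceq B(\id/3+m\Sigma(u))$, it gives
\begin{align}
0\preceq G^Q(s)\preceq3\,\id\,,\qquad
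\|H^Q_s\|_{V_k(g^Q(s))}\le2B\qquad\mbox{for all }s\,.\label{eq:Block}
\end{align}

All expectations $\E$ below are conditional on $\sum_\ell W_\ell+Y=t$.
Then $W\sim\pi_{k,t}$ and $Y=t-\sum_\ell W_\ell$. We can write
$Y_b=Y/3+Z_b-(Z_1+Z_2+Z_3)/3$, where the $Z_b\sim{\sf N}(0,\id/3)$ are
independent of each other and of $W$.

The density $P$ is a mixture of translates of $P_{k-1}$, whose logarithm
is concave and has a $1$-Lipschitz gradient. Hence
$-\eps^2\id\preceq G(\cdot)\preceq\id$ everywhere. It follows that
\begin{align}
\E\,e^{\<v,Y\>}=e^{|v|^2/2}\,\frac{P(t-v)}{P(t)}\le e^{\<v,g\>+|v|^2}\,.
\end{align}
Also $g^Q(S_b)=\E[3Y_b|S_b]$, and $3Y_b-Y\sim{\sf N}(0,2\,\id)$ is
independent of $Y$. By Jensen's inequality,
\begin{align}
\E\,e^{\<v,\zeta-g\>}\le e^{2|v|^2}\qquad
\mbox{for }\zeta\in\{Y,g^Q(S_1),g^Q(S_2),g^Q(S_3)\}\,.\label{eq:Subg}
\end{align}

Let $R\ge1$ be the least number such that
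$V/R\preceq V_k(\zeta)\preceq RV$ for these four vectors $\zeta$. We
claim that
\begin{align}
\E R^{16}\le C\,.\label{eq:R}
\end{align}
Let $u=\zeta-g$, and let $\beta(u)$ be the integral of $e^{|\<u,x\>|}$
over $\{|\<u,x\>|>1\}$ with respect to $\mu^g$. By (\ref{eq:Subg}),
$\E\beta(u)\le Ce^{-1/(8\eps^2)}$. So $\beta(u)\le1/n$ except with
probability $n^{-16}$. When $\beta(u)\le1/n$, the normalization
$\int e^{\<u,x\>}{\rm d}\mu^g$ lies in $[1,e+1]$. Separating the points
with $|\<u,x\>|>1$ then gives
\begin{align}
c\,\big(\Sigma(g)-\eps^2\id/n\big)\preceq\Sigma(\zeta)\preceq e\,\Sigma(g)+\eps^2\id/n\,.
\end{align}
Thus $R\le C$ except with probability $4n^{-16}$. Since $R\le n+1$
always, (\ref{eq:R}) follows.

For $|x|\le\eps$, define
\begin{align}
L_x(s)=\frac{Q(s-x)}{Q(s)}\,\frac{P(t)}{P(t-x)}\,,\qquad D_x(s)=L_x(s)-1\,.
\end{align}
Shifting the three factors $Q$ in the convolution that defines $P$ gives
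\begin{align}
\E\,L_x(S_1)L_{x'}(S_2)L_y(S_3)=
\frac{P(t-x-x'-y)\,P(t)^2}{P(t-x)P(t-x')P(t-y)}\,.
\end{align}
Consequently $\E D_x(S_b)=0$, and
\begin{align}
\E\,D_x(S_1)D_y(S_3)&=H(x,y)\,,\label{eq:Two}\\
\E\,D_x(S_1)D_{x'}(S_2)D_y(S_3)&=(1+H(x,x'))\,H(x+x',y)-H(x,y)-H(x',y)\,.
\label{eq:Three}
\end{align}
Let $\bar S$ be any random point within distance $\eps$ of $S_b$. The
Hessian bounds give $\log L_x(\bar S)=\<x,g^Q(S_b)-g\>+O(|x|)$. By
(\ref{eq:Subg}),
\begin{align}
\E\,D_x(\bar S)^8\le C|x|^8\,.\label{eq:Moments}
\end{align}

\vspace{0.25cm}

\noindent{\bf Step 3: two variance bounds.}
Let $\omega$ be $V$-admissible and supported in $\{|x|\le r\}$, and let
$\|f\|_{L^2(\omega)}=1$. Set
\begin{align}
\Phi_1=\int f(x)D_x(S_1)\,{\rm d}\omega\,,\qquad
\Phi_2=\int f(x)D_x(S_1)D_x(S_2)\,{\rm d}\omega\,.
\end{align}
We prove that
\begin{align}
\Var(\Phi_1)\le CB^2\,,\qquad\Var(\Phi_2)\le CB^2r^2\,.\label{eq:Variances}
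\end{align}
Let $\Phi=\Phi(S_1,S_2)$ be either function. Since $W$ and $Z$ are
independent, (\ref{eq:Poincare}) and the Gaussian Poincar\'e inequality
give
\begin{align}
\Var(\Phi)\le2\sum_{\ell=1}^k\E\,\Var(\Phi\,|\,W_{-\ell},Z)
+C\,\E|\nabla_{S_1}\Phi|^2+C\,\E|\nabla_{S_2}\Phi|^2\,.\label{eq:Tensor}
\end{align}

Fix $\ell$ and let $w=W_\ell-\E[W_\ell|W_{-\ell}]$. Then
$S_b=\bar S_b-c_bw$, where $c_b\in\{1/3,-2/3\}$ and $\bar S_b$ is a
function of $(W_{-\ell},Z)$. Let $\omega'$ be $k$ times the conditional
law of $w$. We have
\begin{align}
k\,\Var(\Phi\,|\,W_{-\ell},Z)\le
\int\big(\Phi(\bar S_1-c_1w,\bar S_2-c_2w)-\Phi(\bar S_1,\bar S_2)\big)^2\,
{\rm d}\omega'(w)\,.\label{eq:Increment}
\end{align}
The following bounds hold for every realization of $(W,Z)$. The
conditional law of $W_\ell$ has density $e^{O(\eps^2)}$ with respect to
$\mu^Y$, so $\omega'$ is $CRV$-admissible. By (\ref{eq:Block}),
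$|g^Q(\bar S_b)-g^Q(S_b)|\le3\eps$, and hence
$\|H^Q_{\bar S_b}\|_V\le CRB$.

Put $H_b(x,w)=H^Q_{\bar S_b}(x,c_bw)$ and $\Lambda=CR^2B$. By {\sf N1},
$H_b$ has norm at most $\Lambda$ from $L^2(\omega)$ to $L^2(\omega')$.
By {\sf N2} and $V\succeq\id$,
\begin{align}
\|H_b(x,\cdot)\|_{L^2(\omega')}\le\Lambda r\,,\qquad
\|H_b(\cdot,w)\|_{L^2(\omega)}\le\Lambda\eps\,.
\end{align}
By the Cauchy--Schwarz inequality and the Schur test, the pointwise
product $H_1H_2$ has norm at most $\Lambda^2r\eps\le CR^4r$.

Write $L_b=L_x(\bar S_b)$ and $D_b=D_x(\bar S_b)$. By the definitions,
$L_x(\bar S_b-c_bw)=L_b\,(1+H_b(x,w))$. The increments of $\Phi_1$ and
$\Phi_2$ in (\ref{eq:Increment}) are therefore
\begin{align}
\int fL_1H_1\,{\rm d}\omega\qquad\mbox{and}\qquad
\int f\,\big(L_1D_2H_1+D_1L_2H_2+L_1L_2H_1H_2\big)\,{\rm d}\omega\,.
\end{align}
So the right-hand side of (\ref{eq:Increment}) is at most
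$\Lambda^2\int f^2L_1^2\,{\rm d}\omega$ for $\Phi_1$. For $\Phi_2$ it is
at most
\begin{align}
C\int f^2\big(\Lambda^2L_1^2D_2^2+\Lambda^2D_1^2L_2^2+R^8r^2L_1^2L_2^2\big)\,{\rm d}\omega\,.
\end{align}
By H\"older's inequality, (\ref{eq:R}) and (\ref{eq:Moments}), the
expectations are at most $CB^2$ and $CB^2r^2$ respectively. Averaging
over $\ell$ bounds the sum in (\ref{eq:Tensor}).

The squared gradients in (\ref{eq:Tensor}) are limits of the same
integrals. Take $\bar S_b=S_b$, take $(c_1,c_2)=(1,0)$ or $(0,1)$, take
$\omega'=s^{-2}\sum_i\delta_{se_i}$, and let $s\to0$. This $\omega'$ is
$V$-admissible, so the same bounds apply. This proves
(\ref{eq:Variances}).

\vspace{0.25cm}

\noindent{\bf Step 4: the kernel $H$ is nearly bilinear.}
By symmetry, the bound on $\Phi_1$ holds for each block. Then
(\ref{eq:Two}) gives $\|H\|_V\le CB^2$.

Let $\omega,\omega'$ be $V$-admissible, with $\omega$ supported in
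$\{|x|\le r\}$ and $r\le\eps/2$. Take $x'=x$ in (\ref{eq:Three}). Since
$\Phi_1$ is centered, (\ref{eq:Variances}) shows that the kernel on the
left has norm at most $CB^2r$. The kernel $H(x,x)H(2x,y)$ has norm at
most $CB^2r^2$, because $|H(x,x)|\le2r^2$. Hence $H(2x,y)-2H(x,y)$ has
norm at most $CB^2r$ from $L^2(\omega)$ to $L^2(\omega')$. Rescaling as
in {\sf N3}, we obtain for $i\ge1$
\begin{align}
\big\|2^{i-1}H(2^{1-i}x,y)-2^iH(2^{-i}x,y)\big\|_V\le CB^2\,2^{-i}\eps\,.
\end{align}
Summing over $i$ gives $\|H-H'\|_V\le CB^2\eps$, where
\begin{align}
H'(x,y)=\lim_{s\to0}\frac{H(sx,y)}{s}=\<x,g(t-y)-g\>\,.
\end{align}
Since $H$ is symmetric, the same bound holds for $H(x,y)-H'(y,x)$.
Applying {\sf N3} in $x$ to this kernel bounds $H'+G$. Altogether,
\begin{align}
\|H+G\|_V+\|H'+G\|_V\le CB^2\eps\,,\qquad\|H'\|_V+\|G\|_V\le CB^2\,.
\label{eq:Bilinear}
\end{align}

\vspace{0.25cm}

\noindent{\bf Step 5: the bilinear form is nearly $V^{-1}$.}
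Fix $u,v$ with $|u|_V\le1$ and $|v|_{V^{-1}}\le1$. In particular
$|u|\le1$. For $|y|\le\eps$ we have $|H'(u,y)|\le\eps$, and
$|H'(v,y)|\le CB^2\eps$ by {\sf N2}.

Differentiate (\ref{eq:Three}) at $x=x'=0$, in the direction $u$ for $x$
and $v$ for $x'$. This gives
\begin{align}
\E\big[\<u,g^Q(S_1)-g\>\,\<v,g^Q(S_2)-g\>\,D_y(S_3)\big]
=u^{\sT}\big(G-G(t-y)\big)v+H'(u,y)H'(v,y)\,.
\end{align}
The first factor on the left has $L^4$ norm at most $C$, by
(\ref{eq:Subg}). The third has $L^4$ norm at most $C\eps$, by
(\ref{eq:Moments}). The second has $L^2$ norm at most $CB$, by
(\ref{eq:Variances}) with $\omega=s^{-2}\delta_{sv}$ and $s\to0$.
Therefore
\begin{align}
u^{\sT}G(t-y)v=u^{\sT}Gv+O(B^2\eps)\,.\label{eq:Slow}
\end{align}

Now consider $k+1$ vectors and the noise, conditioned to sum to $t$.
The vectors are exchangeable. Given that one of them equals $x$, the
noise has mean $g(t-x)$. Hence, for every $t$,
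\begin{align}
\sum_x\mu(x)P(t-x)\,\big[(k+1)x+g(t-x)-t\big]=0\,.
\end{align}
Let $\rho(x)\propto\mu(x)P(t-x)$ be a probability measure. Differentiate
the last identity with respect to $t$ in the direction $v$, and take the
inner product with $u$. With $x\sim\rho$, the result is
\begin{align}
\<u,v\>=\E_\rho\,u^{\sT}G(t-x)v-(k+1)\Cov_\rho\big(\<u,x\>,H'(v,x)\big)
-\Cov_\rho\big(H'(u,x),H'(v,x)\big)\,.\label{eq:Ward}
\end{align}
The first term is $u^{\sT}Gv+O(B^2\eps)$ by (\ref{eq:Slow}), and the
last is $O(B^2\eps^2)$.

For the middle term, note that $\rho$ has density $e^{O(\eps^2)}$ with
respect to the centered law $\mu^g$. So $(k+1)\rho$ is $CV$-admissible,
and $(k+1)\Cov_\rho(x)-k\Sigma(g)$ lies between $-C\eps^2V$ and
$C\eps^2V$. By (\ref{eq:Bilinear}) and {\sf N2}, we may replace
$H'(v,x)$ by $-v^{\sT}Gx$, and then $(k+1)\Cov_\rho(x)$ by $k\Sigma(g)$,
at a total cost of $O(B^2\eps)$. Thus (\ref{eq:Ward}) becomes
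\begin{align}
\<u,v\>=u^{\sT}\big(\id+k\Sigma(g)\big)Gv+O(B^2\eps)=u^{\sT}VGv+O(B^2\eps)\,.
\end{align}
Since $u$ and $v$ were arbitrary, $\|G-V^{-1}\|_V\le CB^2\eps$.
Combining this with (\ref{eq:Bilinear}),
\begin{align}
\|H+V^{-1}\|_V\le CB^2\eps\le\frac C{B^2}\le\frac1B\,.
\end{align}
This completes the induction, and with it the proofs of Claim
\ref{claim:Induction}, Proposition \ref{prop:Gauss} and Theorem
\ref{thm:Main}.

\begin{thebibliography}{CDKP22}

\bibitem[AGH22]{AGH22}
B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant, \emph{On the
statistical complexity of sample amplification}, arXiv:2201.04315.

\bibitem[Ajt96]{Ajt96}
M.~Ajtai, \emph{Generating hard instances of lattice problems}, STOC, 1996.

\bibitem[ALO20]{ALO20}
N.~Anari, K.~Liu and S.~Oveis Gharan, \emph{Spectral independence in
high-dimensional expanders and applications to the hardcore model},
FOCS, 2020.

\bibitem[BGS14]{BGS14}
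G.~Bresler, D.~Gamarnik and D.~Shah, \emph{Hardness of parameter
estimation in graphical models}, NIPS, 2014; arXiv:1409.3836.

\bibitem[BJ22]{BJ22}
R.~F.~Barber and L.~Janson, \emph{Testing goodness-of-fit and
conditional independence with approximate co-sufficient sampling},
Ann. Statist. \textbf{50} (2022).

\bibitem[BL76]{BL76}
H.~J.~Brascamp and E.~H.~Lieb, \emph{On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
diffusion equation}, J. Funct. Anal. \textbf{22} (1976).

\bibitem[CCL03]{CCL03}
E.~A.~Carlen, M.~C.~Carvalho and M.~Loss, \emph{Determination of the
spectral gap for Kac's master equation and related stochastic
evolution}, Acta Math. \textbf{191} (2003).

\bibitem[CDKP22]{CDKP22}
C.~Carlson, E.~Davies, A.~Kolla and W.~Perkins, \emph{Computational
thresholds for the fixed-magnetization Ising model}, STOC, 2022.

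\bibitem[DS98]{DS98}
P.~Diaconis and B.~Sturmfels, \emph{Algebraic algorithms for sampling
from conditional distributions}, Ann. Statist. \textbf{26} (1998).

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms
and Combinatorial Optimization}, Springer, 1988.

\bibitem[GPV08]{GPV08}
C.~Gentry, C.~Peikert and V.~Vaikuntanathan, \emph{Trapdoors for hard
lattices and new cryptographic constructions}, STOC, 2008.

\bibitem[GSZ26]{GSZ26}
H.~Guo, D.~A.~Spielman and X.~Zhang, \emph{Subgaussian vector balancing
by an Ising model}, arXiv:2610.18639.

\bibitem[HS49]{HS49}
P.~R.~Halmos and L.~J.~Savage, \emph{Application of the Radon--Nikodym
theorem to the theory of sufficient statistics}, Ann. Math. Statist.
\textbf{20} (1949).

\bibitem[IJ94]{IJ94}
R.~W.~Irving and M.~R.~Jerrum, \emph{Three-dimensional statistical data
security problems}, SIAM J. Comput. \textbf{23} (1994).

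\bibitem[JSV26]{JSV26}
A.~Jayakumar, S.~Shukla, M.~Vuffray, A.~Y.~Lokhov and S.~Misra,
\emph{Computationally sufficient statistics for Ising models},
arXiv:2602.12449.

\bibitem[Kat25]{Kat25}
A.~Katsevich, \emph{Saddlepoint approximation and central limit theorem
for densities in high dimensions}, arXiv:2510.21545.

\bibitem[LeC64]{LeC64}
L.~Le Cam, \emph{Sufficiency and approximate sufficiency}, Ann. Math.
Statist. \textbf{35} (1964).

\bibitem[LOS07]{LOS07}
R.~A.~Lockhart, F.~J.~O'Reilly and M.~A.~Stephens, \emph{Use of the
Gibbs sampler to obtain conditional tests, with applications},
Biometrika \textbf{94} (2007).

\bibitem[Mon15]{Mon15}
A.~Montanari, \emph{Computational implications of reducing data to
sufficient statistics}, Electron. J. Stat. \textbf{9} (2015);
arXiv:1409.3821.

\bibitem[MS25]{MS25}
D.~Mikulincer and Y.~Sohn, \emph{Fast mixing in Ising models with a
negative spectral outlier via Gaussian approximation}, arXiv:2512.22803.

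\bibitem[RK13]{RK13}
T.~Roughgarden and M.~Kearns, \emph{Marginals-to-models reducibility},
NIPS, 2013.

\bibitem[SS05]{SS05}
A.~D.~Scott and A.~D.~Sokal, \emph{The repulsive lattice gas, the
independent-set polynomial, and the Lov\'asz local lemma}, J. Stat.
Phys. \textbf{118} (2005).

\bibitem[SV14]{SV14}
M.~Singh and N.~K.~Vishnoi, \emph{Entropy, optimization and counting},
STOC, 2014.

\bibitem[Wei06]{Wei06}
D.~Weitz, \emph{Counting independent sets up to the tree threshold},
STOC, 2006.

\bibitem[ZLB11]{ZLB11}
J.~Zhang, H.~Liang and F.~Bai, \emph{Approximating partition functions
of the two-state spin system}, Inform. Process. Lett. \textbf{111}
(2011).

\end{thebibliography}

\end{document}
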